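\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\sinc}{sinc}

\title{Differentially Private Synthetic Databases for Smooth Queries with Sharp Dependence on Dimension and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private release of a synthetic database that is accurate for all $K$-smooth queries on $[-1,1]^d$, with neither $d$ nor $K$ treated as a constant. For databases of size $n$ and $2\le K<d$, we show that the optimal error under $\epsilon$-differential privacy is of order
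\[
\min\Big\{1,\ \Big(\Theta(1)\,\sqrt{d/K}\;(n\epsilon)^{-1/d}\Big)^{K}\Big\},
\]
where all hidden constants are absolute. For $K>d$ it is of order $\min\{1,2^{\Theta(d)}/(n\epsilon)\}$. For $K=d$ our bounds differ by an additional squared logarithm. The lower bounds hold even under $(\epsilon,\delta)$-differential privacy and for arbitrary output formats. The upper bounds are attained for all $K$ at once by one synthetic database of $\lceil n\epsilon\rceil$ points, computed in time $(2d)^{O(d)}\,\tilde O(n^3)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many useful datasets describe individuals and cannot be published as they are. Differential privacy \cite{DMNS06} limits how much a release may depend on any one record. A particularly convenient form of release is a \emph{synthetic database}, which an analyst can query in place of the real one. Blum, Ligett and Roth \cite{BLR08} showed that a private synthetic database can be accurate for exponentially many linear queries. Ullman and Vadhan \cite{UV11} showed that producing one is computationally hard in general, under cryptographic assumptions. This has directed attention to structured classes of queries.

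One such class is that of \emph{$K$-smooth queries}, which average over the database a function on $[-1,1]^d$ with bounded partial derivatives up to order $K$. For constant $d$ and $K$, Jin, Wang, Huang, Zhong and Wang \cite{JWHZW14} (see also \cite{WJF16}) gave an $\epsilon$-differentially private synthetic database with error $O(n^{-K/(2d+K)}/\epsilon)$.

The exponent of $n$ has since been improved. The case $K=1$ amounts to accuracy in Wasserstein distance. There Boedihardjo, Strohmer and Vershynin \cite{BSV24} obtained the rate $(n\epsilon)^{-1/d}$ up to logarithms, and He, Vershynin and Zhu \cite{HVZ23} removed the logarithms for $d\ge2$. Building on \cite{MMRS25}, Ding, He and Zhu \cite{DHZ26} showed that the optimal exponent for general $K$ under $(\epsilon,\delta)$-differential privacy is $\min\{1,K/d\}$.

The exponent alone does not tell us how much data is needed. When $n$ is exponential in $d$, the quantity $n^{-1/d}$ is only a constant, and the factor in front of the rate decides whether a bound says anything. For $2\le K<d$, this factor is $(CK)^Kd^{K/2}$ in the upper bound of \cite{DHZ26}, and a constant depending only on $K$ in their lower bound. These results leave open whether any amount of smoothness reduces the data requirement below $d^{\Omega(d)}$.

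Our main result is that the correct factor is $(\Theta(1)\,d/K)^{K/2}$. Equivalently, for $2\le K<d$ the number of records necessary and sufficient for a small error $\alpha$ is
\[
\frac1\epsilon\Big(\Theta(1)\,\sqrt{d/K}\;\alpha^{-1/K}\Big)^d .
\]
For small fixed $\alpha$, it follows that $2^{O(d)}/\epsilon$ records suffice if and only if $K=\Omega(d)$. Our mechanism satisfies pure differential privacy and is not told $K$. Its output is never larger than its input, and the exponent of $n$ in its running time depends on neither $d$ nor $K$.

The proof rests on two analytic lemmas with absolute constants, one on local polynomial approximation and one on bump functions. The work closest to them is Krieg's \cite{Kri19}, on recovering a smooth function from its values, without privacy. For fixed $K\ge2$, his error bounds carry the factor $d^{K/2}$ from below and $d^{\lceil K/2\rceil}$ from above, up to constants depending on $K$. Our approximation lemma uses his idea of an induction over coordinates that spends two derivatives at a time. We add a step that handles odd orders, and we track the dependence on $K$. For the lower bound, the radial bumps used in \cite{Kri19} lose a factor of about $K^{K/2}$, so we give a different construction.

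Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:results} presents the mechanism and the lower bounds and compares them with earlier work. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

A database $D$ is a list of $n$ points of $[-1,1]^d$. Two databases of size $n$ are \emph{neighbors} if one is obtained from the other by replacing one point.

\begin{defn}[$(\epsilon,\delta)$-differential privacy]
A randomized mechanism $\mathcal S$ is $(\epsilon,\delta)$-differentially private if
$\mathbb P(\mathcal S(D)\in U)\le e^\epsilon\,\mathbb P(\mathcal S(D')\in U)+\delta$
for all neighbors $D,D'$ and all measurable sets $U$. When $\delta=0$ it is called $\epsilon$-differentially private.
\end{defn}

A function $f$ on $[-1,1]^d$, possibly vector valued, defines the linear query $q_f(D)=\frac1{|D|}\sum_{\bx\in D}f(\bx)$. A synthetic database $\tilde D$ answers this query by $q_f(\tilde D)$.

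\begin{defn}[$(\alpha,\beta)$-accuracy]
A mechanism is $(\alpha,\beta)$-accurate for a class $F$ of functions if, for every $D$ of size $n$, with probability at least $1-\beta$ it answers every query $q_f$, $f\in F$, with error at most $\alpha$.
\end{defn}

We write $\mathrm{Lap}(s)$ for the distribution with density $e^{-|x|/s}/(2s)$. If a vector changes by at most $\Delta$ in $\ell_1$ norm between neighbors, then adding independent $\mathrm{Lap}(s)$ noise to its coordinates is $(\Delta/s)$-differentially private. Privacy parameters add over independent releases \cite{DMNS06}.

For a multi-index $\bk$, let $|\bk|=k_1+\dots+k_d$ and let $\partial^{\bk}$ be the corresponding partial derivative. For $K$ times continuously differentiable $f$, put
\[
\|f\|_K=\max_{|\bk|\le K}\ \sup_{\bx\in[-1,1]^d}|\partial^{\bk}f(\bx)|,
\qquad C_B^K=\{f:\|f\|_K\le B\}.
\]
This is the class studied in \cite{JWHZW14,DHZ26}. Throughout, $d,K,n$ are positive integers, $1/n\le\epsilon\le1$, and
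\[
N=n\epsilon,\qquad K_*=\min\{K,d\},\qquad
\kappa=\begin{cases} d,&K=1,\\ \sqrt{d/K_*},&K\ge2.\end{cases}
\]
Note that $\kappa=1$ when $K\ge d$, and that always $1\le\kappa^{K_*}\le2^d$. The degree of a polynomial is its total degree unless we say otherwise. In our results, $c$, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Theoretical Results}\label{sec:results}

Section~\ref{sec:mech} gives the mechanism, Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:compare} compares them with known results.

\subsection{The $\epsilon$-differentially Private Mechanism}\label{sec:mech}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $d,n$, all $1/n\le\epsilon\le1$ and all $\beta\in(0,1)$, Algorithm~\ref{alg} has the following properties.

1) It is $\epsilon$-differentially private.

2) For every $D$, with probability at least $1-\beta$, the following holds simultaneously for all $K\ge1$, $B>0$ and $f\in C_B^K$:
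\begin{equation}\label{eq:main}
|q_f(\tilde D)-q_f(D)|\le B\left[\Lambda\,\big(C\kappa N^{-1/d}\big)^{K_*}+\frac{C^d\ln(1/\beta)}{N}\right].
\end{equation}
Here $\Lambda=1$ if $K\ne d$, and $\Lambda=(1+\frac1d\log_2N)^2$ if $K=d$.

3) Its running time is $(2d)^{O(d)}(n+N^3)\log^2(2N)$.

4) The synthetic database $\tilde D$ has $\lceil N\rceil\le n$ points.
\end{thm}

The proof is in Section~\ref{app:main}. As in \cite{JWHZW14}, time is counted in arithmetic operations. Comparisons and Laplace samples also have unit cost.

The algorithm uses local Chebyshev polynomials. For $j\ge0$, let $\mathcal E_j$ be the dyadic partition of $[-1,1]^d$ into $2^{jd}$ cubes of side $2\cdot2^{-j}$, called \emph{cells}. Cells are half-open, except at the upper faces of $[-1,1]^d$, so the partitions are nested. For $E\in\mathcal E_j$ with center $\mathbf c$ and for $|\br|\le2d$, let
\[
\varphi_{E,\br}(\bx)=\mathbf 1_E(\bx)\prod_{i=1}^d\cos\big(r_i\arccos(2^j(x_i-c_i))\big).
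\]
On $E$, these $R=\binom{3d}{d}\le7^d$ functions form a basis of the polynomials of degree at most $2d$. Let $\Phi_j(\bx)$ be the vector of all $\varphi_{E,\br}(\bx)$ with $E\in\mathcal E_j$. It has $M_j=R2^{jd}$ coordinates. They lie in $[-1,1]$, and at most $R$ of them are nonzero.

\begin{algorithm}[t]
\caption{One Private Synthetic Database for All Orders of Smoothness}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Database $D\in([-1,1]^d)^n$, privacy parameter $\epsilon$, failure probability $\beta$.
\ENSURE Synthetic database $\tilde D$ of size $m=\lceil N\rceil$.
\STATE Set $A=2^{17}$. If $N<A^d$, return $m$ copies of $\mathbf 0$.
\STATE Set $J=\lfloor\log_2(N^{1/d}/A)\rfloor$, $T=32R(J+1)m^2$, $L=\ln(1/\beta)$ and $\Phi=(\Phi_0,\dots,\Phi_J)$.
\FOR{$j=0,\dots,J$}
\STATE Set $v_j=2^{-j/2}+2^{-(J-j)/2}+\frac1{J+1}$, \ $s_j=\frac{16R}{Nv_j}$, \ $\tau_j=s_j(4M_j+2L)$.
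\STATE Add independent $\mathrm{Lap}(s_j)$ noise to each coordinate of $q_{\Phi_j}(D)$, and clip each result to $[-1,1]$. Call this vector $\hat\bb_j$.
\ENDFOR
\STATE Let $\Pi$ be the Euclidean projection onto $\mathcal Z=\{(\bz_0,\dots,\bz_J):\|\bz_j-\hat\bb_j\|_1\le\tau_j\text{ for all }j\}$.
\STATE Set $\by_1=\mathbf 0$.
\FOR{$t=1,\dots,T-1$}
\STATE Set $\bar\bz_t=\frac1t\sum_{i\le t}\Phi(\by_i)$ and $\bg_t=\bar\bz_t-\Pi\bar\bz_t$.
\STATE Find $\by_{t+1}\in[-1,1]^d$ with $\langle\bg_t,\Phi(\by_{t+1})\rangle\le\inf_{\by}\langle\bg_t,\Phi(\by)\rangle+\frac1{2m^2}$.
\ENDFOR
\STATE Give each $\by_t$ the weight $u_t=m/T$. Call $t$ \emph{fractional} while $0<u_t<1$.
\FOR{$j=J,J-1,\dots,0$ and each $E\in\mathcal E_j$}
\WHILE{more than $R$ fractional indices $t$ have $\by_t\in E$}
\STATE Find $\lambda\ne0$, supported on $R+1$ of these indices, with $\sum_t\lambda_t\Phi_j(\by_t)=0$. Move $u$ along $\lambda$ until one of these weights reaches $0$ or $1$.
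\ENDWHILE
\ENDFOR
\STATE Round the remaining fractional weights to $0$ or $1$, keeping their sum.
\STATE \textbf{return} $\tilde D=(\by_t:u_t=1)$.
\end{algorithmic}
\end{algorithm}

Table~\ref{tab} shows how the guarantee changes with $K$ for constant $\beta$. In that case the last term of \eqref{eq:main} can be dropped after enlarging $C$. Indeed, $C^d/N\le(CN^{-1/d})^{K_*}$ when $N\ge C^d$, and the error never exceeds $2B$. The matching lower bounds come from Section~\ref{sec:lower}. When $K=d$, the last row of the table also applies if $\log\log N=O(d)$, since then $\Lambda=2^{O(d)}$.

\begin{table}[t]\centering
\caption{Optimal performance by order of smoothness, up to absolute factors ($B=1$; errors are capped at $1$).}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
\hline
Smoothness & Error & Records needed for error $\alpha$\\
\hline
$K=1<d$ & $d\,N^{-1/d}$ & $(\Theta(d))^{d}\,\alpha^{-d}/\epsilon$\\
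$2\le K<d$ & $(\Theta(d/K))^{K/2}N^{-K/d}$ & $(\Theta(d/K))^{d/2}\,\alpha^{-d/K}/\epsilon$\\
$K>d$ & $2^{\Theta(d)}/N$ & $2^{\Theta(d)}/(\alpha\epsilon)$\\
\hline
\end{tabular}
\end{table}

The mechanism has three stages, each built from a known technique. The first releases noisy moments. Laplace noise on Chebyshev moments, with errors measured in $\ell_1$, comes from \cite{JWHZW14}. The hierarchy of cells with a different budget at each level follows \cite{HVZ23}. The three terms of $v_j$ serve the cases $K>d$, $K<d$ and $K=d$, respectively. The second stage finds a long list of points whose moments are close to the noisy ones, by Blackwell's approachability iteration \cite{Bla56}. It optimizes over the cube itself and so avoids a fine grid. The third stage shortens the list by iterated rounding in the style of Beck and Fiala \cite{BF81}, from fine cells to coarse cells.

These stages lose factors of $2^{O(d)}$, which we can afford. Making the finest cells wider by a constant factor cancels such a loss and increases the approximation error only by $2^{O(K)}$. The approximation error itself must therefore be bounded sharply. Taylor's formula on a cube of side $2h$ gives $(dh)^K/K!$, which is about $(edh/K)^K$. For $K\ge2$, the next lemma replaces $d/K$ by its square root, using only $2^{O(d)}$ coefficients.

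\begin{lem}\label{lem:approx}
Let $1\le K\le d+1$ and $\|f\|_K\le1$. For every axis-parallel cube $E\subseteq[-1,1]^d$ of side $2h$, there is a polynomial $p$ of degree at most $2d$ with $\sup_E|f-p|\le(4\kappa h)^K$.
\end{lem}

The proof is in Section~\ref{app:approx}.

\subsection{Optimality, Even under $(\epsilon,\delta)$-differential Privacy}\label{sec:lower}

The next theorem applies to every mechanism that answers smooth queries, whether or not it outputs a database.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $d,K,n$, all $1/n\le\epsilon\le1$ and all $0\le\delta\le\epsilon/20$. If an $(\epsilon,\delta)$-differentially private mechanism is $(\alpha,1/10)$-accurate for $C_B^K$, then
\[
\alpha\ge\frac B{60}\min\Big\{1,\big(c\kappa N^{-1/d}\big)^{K_*}\Big\}
\qquad\text{and}\qquad
\alpha\ge\frac B{60}\min\Big\{1,\frac{2^d}N\Big\}.
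\]
\end{thm}

Solving Theorems~\ref{thm:main} and~\ref{thm:lower} for $n$ gives the sample complexity.

\begin{cor}
Let $K\ne d$, $0<\alpha<1/60$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/20$. The least $n\ge1/\epsilon$ for which some $(\epsilon,\delta)$-differentially private mechanism is $(\alpha,1/10)$-accurate for $C_1^K$ equals
\[
\epsilon^{-1}\big(\Theta(1)\,\kappa\,\alpha^{-1/K_*}\big)^d .
\]
\end{cor}

The proof of Theorem~\ref{thm:lower} packs many smooth bumps into the cube. A bump of height $1$ supported in a Euclidean ball of radius $r$ has a $K$th partial derivative of size at least $K!/r^K$, by Taylor's formula along an axis. Derivatives of size $2^{O(K)}$ thus force $r=\Omega(K)$, whereas we need $r=O(\sqrt K)$. We reach this radius in a periodic metric, in which a single coordinate contributes at most $1$ to the distance.

\begin{lem}\label{lem:bump}
For all $d,K\ge1$ there is a $K$ times continuously differentiable $\psi:\mathbb R^d\to[0,1]$, with period $\pi$ in each variable, such that
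\[
\psi(\mathbf 0)=1,\qquad
\psi(\bx)=0\ \text{ if }\ \sum_{i=1}^d\sin^2x_i>512K,\qquad
\|\partial^{\bk}\psi\|_\infty\le3^{|\bk|}\ \text{ for }|\bk|\le K .
\]
\end{lem}

The same bumps limit how small the output can be, even without privacy.

\begin{prop}\label{prop:size}
There is an absolute constant $c>0$ such that the following holds. Let $K\le d$, $m\ge1$ and $n\ge256\cdot81^dm$. There is a database $D$ of size $n$ such that every database $\tilde D$ with at most $m$ points satisfies
\[
\sup_{f\in C_B^K}|q_f(\tilde D)-q_f(D)|\ge\frac B4\min\Big\{1,\big(c\kappa m^{-1/d}\big)^K\Big\}.
\]
\end{prop}

Thus, for $K<d$ and constant $\beta$, whenever the error in \eqref{eq:main} is below $B/4$, the output size is within a factor $2^{O(d)}$ of the smallest possible for that error. Lemma~\ref{lem:bump} is proved in Section~\ref{app:bump}. Theorem~\ref{thm:lower} and Proposition~\ref{prop:size} are proved in Section~\ref{app:lower}.

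\subsection{Comparison to Existing Algorithms}\label{sec:compare}

For constant $d$ and $K$, the mechanism of \cite{JWHZW14} has error $O(n^{-K/(2d+K)}/\epsilon)$ with $\ln(1/\beta)$ of order $n^{1/(2d+K)}$. Its running time is $O(n^{(3dK+5d)/(4d+2K)})$ and its output size is $O(n^{1+(K+1)/(2d+K)})$. At the same $\beta$, the error \eqref{eq:main} is smaller by a power of $n$, and so is our output. Our time exponent is $3$, while theirs is unbounded as $d$ and $K$ grow. Theirs is the smaller one when $K$ or $d$ is very small.

The strongest earlier result for general $K$ that we know of is \cite[Theorems 2 and 4]{DHZ26}. Its upper bound requires $\delta>0$ and $N_\delta:=N/\sqrt{\log(1.25/\delta)}\ge(cK)^{\max\{d,K\}}$. For $2\le K<d$ and $B=1$, the results compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
\hline
 & Ding, He and Zhu \cite{DHZ26} & This paper\\
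\hline
Upper bound & $(CK)^Kd^{K/2}N_\delta^{-K/d}$ & $(Cd/K)^{K/2}N^{-K/d}$, with $\delta=0$\\
Lower bound & $c_KN^{-K/d}$ & $\frac1{60}\min\{1,(cd/K)^{K/2}N^{-K/d}\}$\\
Time exponent & $K(K+2)$ & $3$\\
Output size & $\lceil N\rceil$ if $2K<d$, else $\lceil N^2\rceil$ & $\lceil N\rceil$\\
\hline
\end{tabular}
\end{center}
Up to $2^{O(K)}$, our upper bound is smaller by the factor $K^{3K/2}$. For fixed $K$, our lower bound is larger by a factor of order $d^{K/2}$, until it reaches a constant. For $K=d/2$ and small fixed error, their upper bound needs $N=d^{\Omega(d)}$, while the true requirement is $N=2^{\Theta(d)}$.

There are two cases in which we do not improve the known upper bounds on the error. For $K=1<d$, the bound $O(dN^{-1/d})$ already follows from \cite{HVZ23}. For $K=d$ fixed and $N\to\infty$, our factor $\log^2N$ exceeds the factor $\log N\sqrt{\log(1/\delta)}$ of \cite{DHZ26} for fixed $\delta>0$. It also exceeds the factor $\log^{3/2}N$ of \cite{BSV24} for $d=1$.

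\section{Conclusion}\label{sec:conclusion}

For all $K\ne d$, we have determined the number of records needed to release $K$-smooth queries privately, up to a factor $2^{O(d)}$ that does not depend on $K$, $\alpha$ or $\epsilon$. At this precision there is no cost to requiring pure privacy, synthetic output, or accuracy for all orders of smoothness at once. The results are theoretical: the absolute constants are large, and we have not tried to optimize them. We have also not closed the logarithmic gap at $K=d$.

\textbf{Running time for very smooth queries.} When $K\le d^{0.99}$, the factor $(2d)^{O(d)}$ in the running time is polynomial in the number of records that Theorem~\ref{thm:lower} requires. When $K$ is of order $d$, however, $2^{O(d)}/\epsilon$ records suffice. We do not know whether the optimal error can then be attained by a synthetic database in time polynomial in $n$.

\appendix

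\section{Proofs of the Theorems}

Section~\ref{app:main} derives the main theorem from Lemma~\ref{lem:approx}. Sections~\ref{app:approx} and~\ref{app:bump} prove the two analytic lemmas, and Section~\ref{app:lower} proves the lower bounds. By scaling, we take $B=1$ throughout.

\subsection{Proof of the Main Theorem}\label{app:main}

We prove Theorem~\ref{thm:main} with $C=192A$. If $N<A^d$, the output does not depend on $D$ and the right side of \eqref{eq:main} exceeds $2$, so all four claims hold. Assume $N\ge A^d$. Then $J\ge0$ and
\begin{equation}\label{eq:J}
A^d/N\le2^{-Jd},\qquad 2^{-J}\le2AN^{-1/d}.
\end{equation}
Write $\bb_j=q_{\Phi_j}(D)$ and $\bb=(\bb_0,\dots,\bb_J)$. Let $Y=(\by_1,\dots,\by_T)$, and define $\bar\bz_T$ and $\bg_T$ by the formulas in the algorithm.

\subsubsection{Differential Privacy}

Replacing one record changes $\bb_j$ by at most $2R/n$ in $\ell_1$ norm. Hence $\hat\bb_j$ is private with parameter $2R/(ns_j)=\epsilon v_j/8$. These parameters sum to less than $\epsilon$, because $\sum_jv_j\le2/(1-2^{-1/2})+1<8$. The rest of the algorithm sees $D$ only through the $\hat\bb_j$.

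\subsubsection{Accuracy}

We first bound the error of $\tilde D$ on the moments $\Phi_j$, and then pass to smooth functions.

\paragraph{Noise error.}
The $\ell_1$ norm of the noise at level $j$ is $s_jG_j$, where $G_j$ is a sum of $M_j$ independent standard exponential variables. Since $\mathbb Ee^{G_j/2}=2^{M_j}$,
\[
\mathbb P(G_j>4M_j+2L)\le(2/e^2)^{M_j}\beta .
\]
The $M_j$ are distinct positive integers, so these probabilities sum to at most $\beta$. Clipping does not increase the error of any coordinate. Thus $\bb\in\mathcal Z$ with probability at least $1-\beta$. We work on this event, which does not depend on $K$ or $f$.

\paragraph{Fitting error.}
Put $\Gamma=\sqrt{R(J+1)}$, so that $\|\Phi(\by)\|_2\le\Gamma$ for all $\by$. Since $\bb\in\mathcal Z$ and $\Pi$ is the projection onto a closed convex set,
\[
\langle\bg_t,\bb-\Pi\bar\bz_t\rangle\le0,\qquad
\|\bb-\Pi\bar\bz_t\|_2\le\|\bb-\bar\bz_t\|_2\le2\Gamma .
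\]
The vector $\bb$ is an average of values of $\Phi$, so $\inf_{\by}\langle\bg_t,\Phi(\by)\rangle\le\langle\bg_t,\bb\rangle$. Therefore $\mathbf e_t=\Phi(\by_{t+1})-\Pi\bar\bz_t$ satisfies $\langle\bg_t,\mathbf e_t\rangle\le1/(2m^2)$ and $\|\mathbf e_t\|_2\le4\Gamma$. As $\|\bg_{t+1}\|_2\le\|\bar\bz_{t+1}-\Pi\bar\bz_t\|_2$, we get
\[
(t+1)^2\|\bg_{t+1}\|_2^2\le\|t\bg_t+\mathbf e_t\|_2^2\le t^2\|\bg_t\|_2^2+\frac t{m^2}+16\Gamma^2 .
\]
Summing over $t$ and using $\|\bg_1\|_2\le2\Gamma$ gives $\|\bg_T\|_2^2\le1/(2m^2)+16\Gamma^2/T=1/m^2$. Both $\Pi\bar\bz_T$ and $\bb$ lie in $\mathcal Z$, so
\begin{equation}\label{eq:fit}
\|q_{\Phi_j}(Y)-\bb_j\|_1\le\sqrt{M_j}/m+2\tau_j .
\end{equation}

\paragraph{Rounding error.}
The vector $\lambda$ in the algorithm exists, since it solves $R$ homogeneous equations in $R+1$ unknowns. Initially $\frac1m\sum_tu_t\Phi_j(\by_t)=q_{\Phi_j}(Y)$. A move inside a cell of level $i\ge j$ preserves this sum, because on that cell each coordinate of $\Phi_j$ is a polynomial of degree at most $2d$. After level $j$ has been processed, at most $R2^{jd}=M_j$ weights are fractional. Only these change afterwards, and each has a net change of at most $1$. Hence
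\begin{equation}\label{eq:round}
\|q_{\Phi_j}(\tilde D)-q_{\Phi_j}(Y)\|_1\le RM_j/m .
\end{equation}
Here we used $|\tilde D|=m$, which is checked in Section~\ref{app:size}. Adding \eqref{eq:fit} and \eqref{eq:round}, and using $m\ge N$ and $v_j\le3$, we obtain
\begin{equation}\label{eq:moments}
\|q_{\Phi_j}(\tilde D)-\bb_j\|_1\le\frac{32R(4M_j+2L)}{Nv_j}+\frac{2RM_j}N\le\frac{134R^2(2^{jd}+L)}{Nv_j}.
\end{equation}

\paragraph{Approximation error.}
Let $\|f\|_K\le1$. The bound \eqref{eq:main} is the same for all $K\ge d+1$, so we may assume $K\le d+1$. Put $a=(4\kappa)^K$. By Lemma~\ref{lem:approx}, there is a function $p_j$ that is a polynomial of degree at most $2d$ on each cell of $\mathcal E_j$ and satisfies $\|f-p_j\|_\infty\le a2^{-jK}$. Set $p_{-1}=0$. Since $a\ge1$,
\[
\|p_j-p_{j-1}\|_\infty\le2^{K+1}a2^{-jK}\qquad(0\le j\le J).
\]
The function $p_j-p_{j-1}$ is a linear combination of the coordinates of $\Phi_j$. By orthogonality, its coefficient on $\varphi_{E,\br}$ is $2^{\#\{i:r_i>0\}}$ times the mean of $(p_j-p_{j-1})\varphi_{E,\br}$ under the product arcsine distribution on $E$. So every coefficient has absolute value at most $2^d\|p_j-p_{j-1}\|_\infty$.

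\paragraph{Putting it together.}
Write $f=(f-p_J)+\sum_{j=0}^J(p_j-p_{j-1})$ and apply \eqref{eq:moments} to each term of the sum. Since $134R^2\,2^{d+K+1}\le536\cdot196^d\le A^d$,
\[
|q_f(\tilde D)-q_f(D)|\le2a2^{-JK}+\frac{aA^d}N\sum_{j=0}^J\frac{2^{j(d-K)}+L2^{-jK}}{v_j}.
\]
From $v_j\ge2^{-j/2}$ we get $\sum_j2^{-jK}/v_j\le4$. For the other sum we use $v_j\ge2^{-(J-j)/2}$, $v_j\ge1/(J+1)$ and $v_j\ge2^{-j/2}$, respectively, in the following three cases:
\[
\sum_{j=0}^J\frac{2^{j(d-K)}}{v_j}\le
\begin{cases}
4\cdot2^{J(d-K)},&K<d,\\
(J+1)^2,&K=d,\\
4,&K=d+1.
\end{cases}
\]
By the first inequality of \eqref{eq:J}, the error is thus at most $6\Lambda a2^{-JK_*}+4aA^dL/N$. Moreover $a\le4(4\kappa)^{K_*}\le4\cdot8^d$. By the second inequality of \eqref{eq:J}, the error is at most
\[
24\Lambda\big(8A\kappa N^{-1/d}\big)^{K_*}+16(8A)^dL/N .
\]
This proves \eqref{eq:main}.

\subsubsection{Running Time}

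We use the following case of Renegar's theorem \cite[Theorem 1.1]{Ren92}. Given $s$ strict or non-strict polynomial inequalities in $d$ variables, with real coefficients and degrees at most $\Delta\ge2$, one can decide whether they have a common real solution in $(s\Delta)^{O(d)}$ arithmetic operations and comparisons.

The dimension of $\Phi$ is at most $2R2^{Jd}\le N$. The nonzero coordinates of $\Phi(\bx)$ can be computed in time $2^{O(d)}(J+1)$ by the Chebyshev recurrence. So the first stage takes time $2^{O(d)}n\log N$.

Consider one iteration of the second stage. Projection onto a product of $\ell_1$ balls is done by sorting and soft thresholding, in time $O(N\log N)$. Because $\hat\bb=(\hat\bb_0,\dots,\hat\bb_J)$ lies in $\mathcal Z$ and has been clipped, we always have $\|\bg_t\|_2\le\|\bar\bz_t-\hat\bb\|_2\le2\sqrt N$. Hence $\|\bg_t\|_1\le2N$.

On each of the at most $N$ cells $E\in\mathcal E_J$, the function $p=\langle\bg_t,\Phi(\cdot)\rangle$ is a polynomial of degree at most $2d$. Its coefficients can be computed in time $2^{O(d)}(J+1)$. The Chebyshev polynomial of degree $r$ is $r^2$-Lipschitz on $[-1,1]$. So on $E$ we have $|p|\le2N$, and $p$ is $8d^2N^2$-Lipschitz for the $\ell_\infty$ norm.

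By bisection, $O(\log N)$ calls to Renegar's procedure give a value $\theta\le\inf_Ep+1/(4m^2)$ for which $\{\by\in E:p(\by)\le\theta\}$ is nonempty. We then halve $E$ repeatedly, cycling through the coordinates and keeping a half that meets this set. After $O(d\log(dN))$ further calls, the center of the remaining box has value at most $\theta+1/(4m^2)$. The best of these centers over all $E$ is a valid $\by_{t+1}$. One iteration therefore costs $(2d)^{O(d)}N\log N$, and there are $T=2^{O(d)}N^2\log N$ iterations at most.

In the third stage, each move makes at least one more weight integral. So there are at most $T$ moves, each costing $2^{O(d)}$. Grouping the points by cells costs $O(dT)$ per level. The stated bound follows.

\subsubsection{Size of the Output Synthetic Database}\label{app:size}

The constant function $1$ is a coordinate of $\Phi_0$, so every move preserves $\sum_tu_t=m$. The fractional weights left at the end thus sum to an integer that is at most their number. The final rounding is therefore possible, and $|\tilde D|=m$. \qed

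\subsection{Local Polynomial Approximation}\label{app:approx}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
For $K=1$, the value of $f$ at the center of $E$ has error at most $dh$. Let $K\ge2$, and put
\[
H=2\kappa h,\qquad\eta=(h/H)^2=K_*/(4d).
\]
If $H>1$, take $p=0$. So assume $H\le1$. We will use repeatedly that $h^a\le\eta H^a$ for $a\ge2$. Define $u_0=0$ and $u_\ell=(1+2\eta)u_{\ell-1}+\eta$.

\medskip\noindent\emph{Claim.} Let $\ell\ge0$ and $b\ge2$, and let $g$ be a function on $[-1,1]^\ell$ with $\|g\|_b\le1$. On every axis-parallel cube of side $2h$ in $[-1,1]^\ell$, the function $g$ is uniformly within $u_\ell H^b$ of a polynomial of degree at most $\ell+b-2$.
\medskip

The lemma is the case $\ell=d$, $b=K$, because $u_d=\frac12((1+2\eta)^d-1)\le e^{K_*/2}\le2^K$.

We prove the claim by induction on $\ell$, for all $b$ at once. For $\ell=0$, $g$ is a constant. For $\ell\ge1$, let the last side of the cube be $[c-h,c+h]$, and write points of the cube as $(\bx',c+t)$ with $|t|\le h$. Let $g^{(a)}$ denote the $a$th derivative in the last variable.

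Let $\omega_a(t)$ be $t^a$ minus its linear interpolant at $\pm h$. Thus $\omega_a(t)=t^a-h^a$ for even $a$, and $\omega_a(t)=t^a-h^{a-1}t$ for odd $a$. In both cases $|\omega_a(t)|\le h^a$. Take the Taylor expansion of $g$ in $t$, whose remainder is at most $h^b/b!$, and subtract from both sides their linear interpolants at $t=\pm h$. This gives
\begin{equation}\label{eq:expand}
g(\bx',c+t)=\frac{h+t}{2h}\,g(\bx',c+h)+\frac{h-t}{2h}\,g(\bx',c-h)+\sum_{a=2}^{b-1}\frac{\omega_a(t)}{a!}\,g^{(a)}(\bx',c)+r,
\end{equation}
with $|r|\le2h^b/b!$. For $b=2$ the sum is empty and $|r|\le\eta H^2$.

For $b\ge3$, the function $g^{(b-1)}(\cdot,c)$ has only one derivative left, so the induction hypothesis does not apply to it. We replace it by a difference quotient with the long step $H$. Choose $c'\in[-1,1]$ with $|c'-c|=H$, which is possible since $H\le1$. Then
\[
\left|g^{(b-1)}(\bx',c)-\frac{g^{(b-2)}(\bx',c')-g^{(b-2)}(\bx',c)}{c'-c}\right|\le\frac H2 .
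\]
After this replacement, the remainder in \eqref{eq:expand} is at most $h^b/3+h^{b-1}H/4\le\eta H^b$.

Now replace each function of $\bx'$ by the polynomial that the induction hypothesis provides.
\begin{itemize}
\item For $g(\cdot,c\pm h)$, use order $b$. The two multipliers are nonnegative and sum to $1$, so the error is at most $u_{\ell-1}H^b$. The degree is at most $1+(\ell+b-3)$.
\item For $g^{(a)}(\cdot,c)$ with $2\le a\le b-2$, use order $b-a$. The total error is at most
\[
\sum_{a=2}^{b-2}\frac{h^a}{a!}\,u_{\ell-1}H^{b-a}\le\eta u_{\ell-1}H^b .
\]
The degree is at most $a+(\ell+b-a-3)$.
\item For the two functions in the difference quotient, when $b\ge3$, use order $2$. The error is at most
\[
\frac{h^{b-1}}{(b-1)!}\cdot\frac2H\cdot u_{\ell-1}H^2\le\eta u_{\ell-1}H^b .
\]
The degree is at most $(b-1)+(\ell-1)$.
\end{itemize}
The resulting polynomial has degree at most $\ell+b-2$, and its error is at most $((1+2\eta)u_{\ell-1}+\eta)H^b=u_\ell H^b$.
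\end{proof}

\subsection{Construction of the Bump Function}\label{app:bump}

We use two classical facts. The first is Bernstein's inequality \cite[Chapter 11]{Boa54}: an entire function $g$ of exponential type at most $\sigma$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|g'|\le\sigma\sup_{\mathbb R}|g|$. It covers trigonometric polynomials of degree at most $\sigma$, and we apply it one variable at a time. The second is the Chernoff bound: a sum $X$ of independent Bernoulli variables with mean $\mu$ satisfies, for $\lambda>0$,
\[
\mathbb P(X\le\mu-\lambda)\le e^{-\lambda^2/(2\mu)},\qquad
\mathbb P(X\ge\mu+\lambda)\le e^{-\lambda^2/(2\mu+2\lambda)}.
\]

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bump}}]
Let $S=S(\bx)=\sum_i\sin^2x_i$. Put $M=256K$ and $t_j=M(2-2^{-j})$ for $j\ge0$. Let $X_j$ be a sum of independent variables with distributions $\mathrm{Binomial}(8^j,\sin^2x_i)$, $i=1,\dots,d$, so that $\mathbb EX_j=8^jS$. Define
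\[
\chi_j(\bx)=\mathbb P(X_j\le8^jt_j),\qquad
\Psi_j=\chi_0\chi_1\cdots\chi_j,\qquad
\psi=\lim_{j\to\infty}\Psi_j .
\]
The limit exists by monotonicity. It takes values in $[0,1]$, has period $\pi$ in each variable, and equals $1$ at $\mathbf 0$. If $S>2M=512K$, then $\chi_j(\bx)\to0$ by the Chernoff bound, so $\psi(\bx)=0$.

To bound the derivatives, we show that at every point either $\chi_{j-1}$ is very close to $0$ or $\chi_j$ is very close to $1$. Fix $j\ge1$ and put $\Delta=(t_j-t_{j-1})/2=M2^{-j-1}$. Suppose first that $S\ge t_{j-1}+\Delta$. Since $(S-t_{j-1})^2/S$ increases with $S$ in this range, and $t_{j-1}+\Delta\le2M$,
\[
\chi_{j-1}(\bx)\le\exp\Big(-\frac{8^{j-1}(S-t_{j-1})^2}{2S}\Big)\le\exp\Big(-\frac{8^{j-1}\Delta^2}{4M}\Big).
\]
Otherwise $S+\Delta<t_j\le2M$, and
\[
1-\chi_j(\bx)\le\mathbb P\big(X_j\ge8^j(S+\Delta)\big)\le\exp\Big(-\frac{8^j\Delta^2}{4M}\Big).
\]
Now $8^{j-1}\Delta^2/(4M)=2^{j+1}K\ge4jK$, and $e^4>32$. So in both cases
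\[
0\le\Psi_{j-1}-\Psi_j\le\chi_{j-1}(1-\chi_j)\le32^{-jK}.
\]

The function $\chi_j$ is a polynomial of degree at most $8^j$ in each $\sin^2x_i$. Hence $\Psi_j$ is a trigonometric polynomial of degree at most $2(1+8+\dots+8^j)\le3\cdot8^j$ in each variable. For $|\bk|\le K$, Bernstein's inequality gives
\[
\|\partial^{\bk}\Psi_0\|_\infty\le2^{|\bk|},\qquad
\|\partial^{\bk}(\Psi_j-\Psi_{j-1})\|_\infty\le(3\cdot8^j)^{|\bk|}32^{-jK}\le3^{|\bk|}4^{-j}.
\]
So $\Psi_j$ converges uniformly together with its derivatives up to order $K$. For $1\le|\bk|\le K$ we obtain $\|\partial^{\bk}\psi\|_\infty\le2^{|\bk|}+3^{|\bk|-1}\le3^{|\bk|}$.
\end{proof}

\subsection{Proofs of the Lower Bounds}\label{app:lower}

We first show that smooth functions can take arbitrary values of a certain size on a large set of points.

\begin{lem}\label{lem:interp}
Let $K\le d$, let $P\ge1$ be an integer, and put $\gamma=\min\{1,(\kappa P^{-1/d}/750)^K\}$. There are points $\bw_1,\dots,\bw_P\in[-1,1]^d$ and nonnegative functions $\phi_1,\dots,\phi_P$ such that:
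\begin{enumerate}
\item[(a)] $\phi_i(\bw_i)=1$, and $\phi_i(\bw_l)=0$ for $l\ne i$;
\item[(b)] $\|\gamma\sum_is_i\phi_i\|_K\le1$ for all $s\in[-1,1]^P$;
\item[(c)] $\sum_i\phi_i(\bx)^{3/4}\le3^d$ for all $\bx$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The case $K=1$.} We use $\ell_1$ balls, as in \cite{HNUW17}. Take a maximal subset of $[-1,1]^d$ with pairwise $\ell_1$ distances greater than $4\gamma$. The balls of radius $4\gamma$ around its points cover the cube, and each has volume $(8\gamma)^d/d!$. So the subset has at least $(d/(4e\gamma))^d\ge P$ points. Choose the $\bw_i$ among them.

Let $\phi$ be the convolution of $\min\{1,(\frac32-\|\bx\|_1/\gamma)_+\}$ with a smooth probability density supported in $\{\|\bx\|_1\le\gamma/2\}$. Then $0\le\phi\le1$, $\phi(\mathbf 0)=1$, $\phi$ is supported in $\{\|\bx\|_1\le2\gamma\}$, and its first partial derivatives are bounded by $1/\gamma$. The functions $\phi_i=\phi(\cdot-\bw_i)$ have disjoint supports and satisfy (a)--(c).

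\emph{The case $2\le K\le d$.} The formula $\rho(\bx,\bz)=(\sum_i\sin^2(x_i-z_i))^{1/2}$ defines a metric on the torus $(\mathbb R/\pi\mathbb Z)^d$. Let $Z$ be a maximal subset of the torus with pairwise distances greater than $46\sqrt K$. Since $512<23^2$, the translates $\psi(\cdot-\bz)$, $\bz\in Z$, of the function in Lemma~\ref{lem:bump} have disjoint closed supports.

The $\rho$-balls of radius $46\sqrt K$ around $Z$ cover the torus. Since $|\sin t|\ge2|t|/\pi$ for $|t|\le\pi/2$, each lies in the image of a Euclidean ball of radius $23\pi\sqrt K$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$, and $23\pi\sqrt{2\pi e}<300$. Hence
\[
|Z|/\pi^d\ge(\kappa/300)^d .
\]
Let $W=Z+\pi\mathbb Z^d\subset\mathbb R^d$ and $\sigma=150P^{1/d}/\kappa$. For $\bx_0$ uniform in $[0,\pi)^d$, the expected number of points of $W$ in $\bx_0+[-\sigma,\sigma]^d$ is $(2\sigma)^d|Z|/\pi^d\ge P$. Fix $\bx_0$ so that this cube contains distinct points $\bw'_1,\dots,\bw'_P$ of $W$. With $\sinc t=(\sin t)/t$, define
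\[
F_i(\bx)=\psi(\bx-\bw'_i)\prod_{l=1}^d\sinc^2(x_l-w'_{i,l}),\qquad
\phi_i(\bx)=F_i(\bx_0+\sigma\bx),\qquad
\bw_i=\frac{\bw'_i-\bx_0}\sigma .
\]

We have $F_i(\bw'_i)=1$. The product of sinc factors vanishes at the other points of $\bw'_i+\pi\mathbb Z^d$, and the factor $\psi$ vanishes on the rest of $W$. This proves (a).

For (b), group the terms by their class in $Z$:
\[
\sum_is_iF_i=\sum_{\bz\in Z}\psi(\cdot-\bz)\,G_{\bz},
\]
where $G_{\bz}$ is a finite linear combination of the products of sinc factors. The identity $\sum_{l\in\mathbb Z}\sinc^2(t-\pi l)=1$ gives $|G_{\bz}|\le1$. Also $G_{\bz}$ has exponential type at most $2$ in each variable, so $|\partial^{\bk}G_{\bz}|\le2^{|\bk|}$. By the Leibniz rule and the disjointness of the supports, $|\partial^{\bk}\sum_is_iF_i|\le5^{|\bk|}$ for $|\bk|\le K$. Therefore $\|\sum_is_i\phi_i\|_K\le\max\{1,(5\sigma)^K\}=1/\gamma$.

For (c), at most one class in $Z$ contributes at any given point, and
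\[
\sum_{l\in\mathbb Z}|\sinc(t-\pi l)|^{3/2}\le2+2\sum_{l\ge1}(\pi l)^{-3/2}<3 .\qedhere
\]
\end{proof}

The step from interpolation to a privacy lower bound is a standard reconstruction argument \cite{DN03,Rot10}, also known in the form of a private Assouad lemma \cite{ASZ21}. It is applied to smooth queries in \cite{DHZ26}. We include a proof to make the constants explicit.

\begin{lem}\label{lem:recon}
Suppose there are $P\ge2$ points of $[-1,1]^d$ on which every assignment of values in $[-\gamma,\gamma]$ is realized by some $f\in C_1^K$. If $\delta\le\epsilon/20$ and an $(\epsilon,\delta)$-differentially private mechanism is $(\alpha,1/10)$-accurate for $C_1^K$, then $\alpha\ge\frac\gamma{60}\min\{1,P/N\}$.
\end{lem}

\begin{proof}
Let $u=\lfloor1/\epsilon\rfloor$ and $t=\min\{\lfloor P/2\rfloor,\lfloor n/u\rfloor\}$. Since $u\ge1/(2\epsilon)$, $\lfloor P/2\rfloor\ge P/3$ and $u\lfloor n/u\rfloor\ge n/2$, we have $ut/n\ge\frac16\min\{1,P/N\}$.

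Label $2t$ of the points $\bw_i^{+},\bw_i^{-}$, $1\le i\le t$. For $v\in\{\pm1\}^t$, let $D_v$ consist of $u$ copies of each $\bw_i^{v_i}$ and $n-ut$ copies of $\mathbf 0$. For $s\in\{\pm1\}^t$, choose $f_s\in C_1^K$ with $f_s(\bw_i^\pm)=\pm\gamma s_i$. Writing $d_H$ for Hamming distance, we have
\[
\max_s|q_{f_s}(D_v)-q_{f_s}(D_{v'})|=\frac{2\gamma u}n\,d_H(v,v').
\]
Choose $v$ uniformly and run the mechanism on $D_v$. Let $\hat v$ minimize the largest difference, over $s$, between the answer to $q_{f_s}$ and $q_{f_s}(D_{\hat v})$. When all answers have error at most $\alpha$, we get $d_H(v,\hat v)\le\alpha n/(\gamma u)$. Thus
\[
\mathbb E\,d_H(v,\hat v)\le\frac{\alpha n}{\gamma u}+\frac t{10}.
\]
Flipping $v_i$ changes $u\le1/\epsilon$ records. Applying the privacy inequality $u$ times and averaging over $v$ gives
\[
\mathbb P(\hat v_i=v_i)\le e\,\mathbb P(\hat v_i\ne v_i)+eu\delta .
\]
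So $\mathbb P(\hat v_i\ne v_i)\ge(1-e/20)/(1+e)>1/5$, and $\mathbb E\,d_H(v,\hat v)\ge t/5$. It follows that $\alpha\ge\gamma ut/(10n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For $K\le d$, apply Lemmas~\ref{lem:interp} and~\ref{lem:recon} with $P=\lceil N\rceil+1\le3N$. This gives the first bound with $c=1/2250$.

For the second bound we use multilinear functions, in the spirit of \cite{NW09}. Any assignment of values in $[-1,1]$ to the $2^d$ vertices of the cube extends to a multilinear $f$ with $|f|\le1$ on the cube. For such $f$ we have $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$, which is again multilinear and bounded by $1$. So $\|f\|_K\le1$ for every $K$. Lemma~\ref{lem:recon} with $P=2^d$ and $\gamma=1$ gives the second bound. For $K>d$ it implies the first, since then $\kappa=1$ and $K_*=d$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:size}}]
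Apply Lemma~\ref{lem:interp} with $P=256\cdot81^dm$. Let $D$ contain each $\bw_i$ at least $\lfloor n/P\rfloor$ times, so that $q_{\phi_i}(D)\ge1/(2P)$. Given $\tilde D$ with at most $m$ points, put $a_i=q_{\phi_i}(\tilde D)$. By (c) and the subadditivity of $x\mapsto x^{3/4}$, we have $\sum_ia_i^{3/4}\le3^dm^{1/4}$. Hence
\[
\sum_i\min\Big\{\frac1{2P},a_i\Big\}\le P^{-1/4}\sum_ia_i^{3/4}\le\frac14,
\qquad\text{so}\qquad
\sum_i\big(q_{\phi_i}(D)-a_i\big)_+\ge\frac14 .
\]
Let $f$ be $\gamma$ times the sum of those $\phi_i$ with $q_{\phi_i}(D)>a_i$. By (b), $f\in C_1^K$, and its error is at least $\gamma/4$. Finally, $P^{1/d}\le256\cdot81\,m^{1/d}$, which gives the stated bound.
\end{proof}

\end{document}
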